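\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Private Retrieval of Multi-Bit Records with Few Probes\\
and the Minimum Distance of Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give upper and lower bounds for 2-server \emph{private information
retrieval} of $k$-bit records by a user who reads only a constant number of
answer bits. From every binary linear code of length $b$, dimension $k$ and
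distance $d$ we construct a perfectly private, error-free scheme for $n$
records with communication $n^{1/(d+1)+o(1)}$. The user reads $b$ bits of
the first answer and $k$ bits of a $2k$-bit second answer. Conversely, if
the second answer has constant length, a user who reads $b$ bits of the
first answer and decodes linearly needs communication
$\Omega(n^{1/(d+1)})$, where $d$ is the best distance of such a code. For
arbitrary decoders this holds with $d$ replaced by Delsarte's linear
programming bound on the distance. When both answers may be long, we find
the optimal exponent in two cases. The first is linear decoders that read
at least $50k$ bits in total. The second is arbitrary decoders that obtain
a 2-bit record from $b\geq2$ bits of each answer, where the exponent is
$1/b$. For $k\geq2$ our lower bounds are polynomially stronger than those
implied by the one-bit bound of Wehner and de Wolf~\cite{WdW}. The
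construction builds on a recent identity of Ball, Podolskii and
Prior~\cite{BPP}.
\end{abstract}

\section{Introduction}

\subsection{Private information retrieval with few probes}

In 2-server private information retrieval (PIR), two servers hold the same
$n$ records. A user sends one query to each and recovers the $i$th record
from the two answers, while neither query alone says anything about $i$.
For one-bit records, Chor et al.~\cite{CGKS} achieved communication
$O(n^{1/3})$. Dvir and Gopi~\cite{DG} reduced this to $n^{o(1)}$, and Ball,
Podolskii and Prior~\cite{BPP} recently reached $2^{O((\log\log n)^2)}$.

A second cost is the number of answer bits that the user has to look at,
called the \emph{probe complexity}~\cite{BIK}. The two costs cannot both be
very small. Wehner and de Wolf~\cite{WdW}, extending a bound of Goldreich
et al.~\cite{GKST} for linear schemes, showed that reading a constant
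number $b$ of bits from each $\ell$-bit answer requires queries of length
$t=\Omega(n/\ell^b)$. The communication is then $\Omega(n^{1/(b+1)})$.

Those bounds concern the retrieval of a single bit. Here we ask what
happens when each record has $k$ bits. The one-bit lower bound still
applies, but it does not grow with $k$. In the other direction, one can
retrieve the $k$ bits separately. With the probes shared equally, each bit
gets $b/k$ of them, and by~\cite{WdW} the exponent of $n$ is then at least
$1/(b/k+1)$. For $b=2k$, for instance, the known lower bound on the
exponent is $1/(2k+1)$, while separate retrieval cannot go below $1/3$. We
show that the lower bound can be raised, that separate retrieval can be
beaten, and that the limit of both improvements is set by error-correcting
codes.

\subsection{Records and codes}

Let $d(b,k)$ be the largest minimum distance of a binary linear code of
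length $b$ and dimension $k$. Throughout, $b$ and $k$ are constants. We
construct a scheme with communication
$$
n^{1/(d(b,k)+1)+o(1)}
$$
in which the user reads $b$ bits of the first answer and $k$ bits of the
second. The second answer is only $2k$ bits long, and the decoder is a
linear function of the bits read. With BCH codes, for example,
$k+O(\log k)$ probes into one answer and $k$ into the other give
communication $n^{\alpha}$ for any fixed $\alpha>0$.

We then prove that this exponent is optimal among all schemes with a linear
decoder and a second answer of constant length, whatever the servers
compute. Finding the best exponent for these schemes is therefore the same
problem as finding the best binary linear codes. For arbitrary decoders we
prove the same lower bound with $d(b,k)$ replaced by its Delsarte upper
bound $d^*(b,k)$. The two numbers agree for $k=2$, for simplex codes, for
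extended Hamming codes and for the extended Golay code. Thus with 12-bit
records, 24 probes and a constant-length second answer, the optimal
exponent is $1/9$ for all decoders. The one-bit bound would give $1/25$,
and separate retrieval $1/3$.

We have two exact results that do not restrict the length of either
answer. For linear decoders that read $B\geq50k$ bits in total, the
exponent is $1/(d(B-k,k)+1)$. In the model of~\cite{WdW} itself, with an
arbitrary decoder and $b\geq2$ probes into each answer, the exponent for
2-bit records is $1/b$. We do not determine the exponent in that model for
$k\geq3$. Finally, we show that the savings are special to records: to
reach communication $O(n^\alpha)$, a $k$-bit record takes
$\Theta(k+1/\alpha)$ probes, while $k$ bits at arbitrary locations take
$\Theta(k/\alpha)$.

The construction has three steps. (1) We start from the identity
of~\cite{BPP}, in which one server contributes a single value and the other
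a low-degree polynomial in the user's index. (2) We replace that polynomial
by $b$ small tables. The user's addresses in the tables form a
Reed--Solomon codeword, and the entries read are combined by the generator
matrix of the given code. This is the main new step, and it is where the
distance enters. It uses the recursive player simulation of Hirt and
Maurer~\cite{HM}. (3) We balance queries against answers with the punctured
sets of Corrigan-Gibbs and Kogan~\cite{CK}, in the dummy-subset form
of~\cite{RMS}. For the lower bounds we show that some parity of few probed
bits must reveal information about the record, and apply the quantum
argument of~\cite{KdW,WdW} to that parity.

The closest earlier link to codes that we know is the work of Fosli et
al.~\cite{FIKW} and of Blackwell and Wootters~\cite{BW}, who characterize
the download rate of linear homomorphic secret sharing for low-degree
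polynomials. There the coordinates of a code are spread over many servers,
and the required distance comes from the degree and the privacy threshold.
Here the coordinates are probes into one answer, and the distance
determines the exponent of $n$. Our Lemma~\ref{lem:lp} adapts known
eigenvalue and linear programming bounds for resilient
functions~\cite{Fri,BGS} to inputs that need not be uniform.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $[n]=\{1,\ldots,n\}$. Implicit constants may
depend on $k$ and on the number of probes. We write $\qp(w)$ for any
quantity bounded by $2^{O((\log w)^c)}$ with $c$ constant. Such bounds are
preserved by a constant number of products and compositions. Polynomials
over $\F_2$ are multilinear, and $z^T=\prod_{j\in T}z_j$. For
$g:\bits^b\to\mathbb{R}$ and $S\subseteq[b]$ we put
$\widehat g(S)=\sum_a g(a)(-1)^{S\cdot a}$, where
$S\cdot a=\sum_{j\in S}a_j$.

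\begin{definition}
A \emph{PIR scheme} for databases $x=(x_1,\ldots,x_n)\in(\F_2^k)^n$, with
query length $t$, answer lengths $\ell_1,\ell_2\geq1$ and error $\eps$,
works as follows.
\begin{enumerate}
\item From $i\in[n]$ and coins $r$, the user computes $t$-bit queries
$q_1(i,r)$ and $q_2(i,r)$. The distribution $\mu_s$ of $q_s(i,r)$ is the
same for all $i$.
\item Server $s$ replies with a string $A_s(x,q_s)$ of $\ell_s$ bits.
\item The user reads a substring $a$ of $A_1$ and a substring $a'$ of $A_2$
and outputs $f(a,a')$. The positions read (which need not be consecutive)
and the \emph{decoder} $f$ are determined by $i$ and $r$. For all $x$ and
$i$, the output is $x_i$ with probability at least $1-\eps$.
\end{enumerate}
The scheme \emph{uses $(b_1,b_2)$ bits} if $a$ and $a'$ always have at most
$b_1$ and $b_2$ bits. It \emph{uses $B$ bits in total} if together they
always have at most $B$ bits. It has \emph{linear decoders} if every $f$ is
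$\F_2$-linear. Its second answer is \emph{short} if $\ell_2=O(1)$.
\end{definition}

The communication is $C=2t+\ell_1+\ell_2$, and we write
$\ell=\max(\ell_1,\ell_2,2)$. Schemes are error-free unless we say
otherwise. The \emph{exponent} of a class of schemes is the infimum of all
$\alpha$ for which the class achieves $C=O(n^\alpha)$.

\begin{definition}
Let $V$ be a vector space over $\F_2$. A linear space $L$ of functions
$Y\to V$ is \emph{$m$-interpolating} if every $V$-valued function on at
most $m$ points of $Y$ extends to a member of $L$.
\end{definition}

For $e<s$, the polynomials of degree at most $e$ on $\F_2^s$ are
$2^e$-interpolating, because the dual of this Reed--Muller code has
distance $2^{e+1}$. See~\cite{MS} for this and other standard facts about
codes.

\begin{definition}
\emph{Delsarte's bound} $\Lambda(b,D)$ is the infimum of
$\sum_c\phi(c)/\phi(0)$ over all $\phi:\bits^b\to[0,\infty)$ such that
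$\phi(0)>0$ and $\widehat\phi(S)\leq0$ whenever $|S|\geq D$. For
$1\leq k\leq b$, let $d^*(b,k)$ be the largest $D$ with
$\Lambda(b,D)\geq2^k$.
\end{definition}

A code of length $b$ and distance $D$ has at most $\Lambda(b,D)$
words~\cite{Del}, and $\Lambda(b,b+1)=1$. Hence
$d(b,k)\leq d^*(b,k)\leq b$. We use two familiar choices of $\phi$.

\medskip\noindent
{\bf Plotkin bound.} For $2D>b$, let $\phi$ be $2D-b$ at the origin, $1$ on
strings of weight one, and $0$ elsewhere. Then
$\widehat\phi(S)=2(D-|S|)$, so $\Lambda(b,D)\leq2D/(2D-b)$. It follows that
\begin{equation}\label{eq:plotkin}
d^*(b,k)\leq b\,2^{k-1}/(2^k-1).
\end{equation}

\noindent
{\bf Sphere-packing bound.} Let $\phi$ be the squared Fourier transform of
the indicator of the Hamming ball of radius $e$. This gives
$\Lambda(b,2e+1)\leq2^b/\sum_{j\leq e}\binom bj$.

\medskip
We also need two facts about quantum encodings. The first is the
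information form of the random access code bound~\cite{Nay}, which follows
from Holevo's theorem and the chain rule.

\begin{theorem}[Holevo, Nayak]\label{thm:holevo}
Let $x_1,\ldots,x_n$ be independent, and let $x$ be encoded in a quantum
state of dimension $\Delta$. For each $i$, let $o_i$ be the outcome of some
measurement on one copy of that state. Then
$\sum_iI(x_i;o_i)\leq\log\Delta$.
\end{theorem}

\begin{theorem}[Ben-Aroya, Regev \& de Wolf~\cite{BRW}]\label{thm:brw}
Let $x\mapsto\varrho_x$ map $\bits^n$ to $m$-qubit density matrices, and
let $\widehat\varrho_J=\mathbb{E}_x[(-1)^{J\cdot x}\varrho_x]$ for uniform
$x$. For $0\leq\delta\leq1$ we have
$\sum_{J\subseteq[n]}\delta^{|J|}\|\widehat\varrho_J\|_{\mathrm{tr}}^2
\leq2^{2\delta m}$.
\end{theorem}

\section{Splitting a Function between Servers}

In this section the encodings never depend on the function being split. So
every statement about $\F_2$-valued functions also applies to vector-valued
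ones, coordinate by coordinate.

\subsection{A remainder of low degree}

Ball, Podolskii and Prior~\cite{BPP} split any function of $w$ bits into a
function of a uniformly random string plus a remainder of low degree. Their
strings have length $2^{O(\log^2w)}$ over a suitable odd prime field, and
$2^{O(\log^3w)}$ in characteristic two. The results of this subsection are
theirs. We include a short proof of the form that we need, with weaker
parameters. It follows their plan of trading public degree for hidden
degree, with majority in the role of their flat extension. We begin with a
lemma on replicated secret sharing, in the style of~\cite{BIK}.

\begin{lemma}\label{lem:block}
Let $Y$ be finite, let $\phi:Y\to\F_2$, and let $L$ be an $m$-interpolating
space of functions $Y\to\F_2$. Let $\xi=(\xi_y)_{y\in Y}$ with
$\xi_y\in\F_2^\tau$. There are linear maps $\Pub$ and $\Res$, from
polynomials $h$ of degree at most $m$ on $\F_2^\tau$ to functions of
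$(y,\xi)$, such that
$$
\phi(y)\,h\Big(\sum_{y'\in Y}\xi_{y'}\Big)=\Pub(h)(y,\xi)+\Res(h)(y,\xi).
$$
The value $\Pub(h)(y,\xi)$ does not depend on $\xi_y$. The function
$\Res(h)$ is a sum of products of a member of $L$ with a polynomial of
degree at most $m$ in $\xi$. Moreover, $\Res(1)=0$.
\end{lemma}

\begin{proof}
Expand $h(\sum_{y'}\xi_{y'})=\sum_{U}h_U(\xi)$, where $h_U$ collects the
monomials that involve exactly the strings $\xi_{y'}$ with $y'\in U$. Only
sets with $|U|\leq m$ occur. For each such $U$ fix $\lambda_U\in L$ that
agrees with $\phi$ on $U$, taking $\lambda_\emptyset=0$. Put
$\Res(h)=\sum_U\lambda_U(y)h_U(\xi)$ and
$\Pub(h)=\sum_U(\phi(y)+\lambda_U(y))h_U(\xi)$. In the second sum, the
terms with $y\in U$ vanish.
\end{proof}

\begin{theorem}[Ball, Podolskii \& Prior]\label{thm:split}
For every $w\geq2$ there are $s=O(\log^2w)$, $\tau=\qp(w)$ and a map
$E:\bits^w\times\bits^\tau\to\bits^\tau$ with the following properties. For
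each $z$, if $\rho$ is uniform then so is $E(z,\rho)$. Every
$f:\bits^w\to\F_2$ can be written as
$$
f(z)=F(E(z,\rho))+R(z,\rho),
$$
where $R(\cdot,\rho)$ has degree at most $s$ for each $\rho$.
\end{theorem}

\begin{proof}
Let $j_*=\lceil12\ln w\rceil$ and $s=2(j_*+1)\lceil\log w\rceil$. We build
a uniform \emph{hidden} string $\rho$ and an equally long \emph{public}
string $e=E(z,\rho)$ in $j_*$ stages. They begin with $\alpha\in\F_2^w$ and
$u=z+\alpha$, respectively. After $j$ stages we will have
$$
f(z)=F(e)+\sum_Tu^Th_T(\rho),\qquad
|T|\leq\max\{s,(11/12)^jw\},\qquad \deg h_T\leq w^{j+1}.
$$
For $j=0$ take $\rho=\alpha$, $e=u$ and $F=0$, and expand $f(u+\alpha)$.
For $j=j_*$ the displayed identity proves the theorem, since $\alpha$ is
part of $\rho$.

A stage extends the strings as follows. For each $\Gamma\subseteq[w]$ of
size $s$, independently choose strings
$(\xi_{\Gamma,y})_{y\in\bits^\Gamma}$ uniformly subject to having sum
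$\rho$. The new hidden string $\rho'$ consists of $\rho$ and all
$\xi_{\Gamma,y}$ with $y\neq0$. It is uniform, and every $\xi_{\Gamma,y}$
is a linear function of it. The new public string $e'$ consists of $e$ and
all $\xi_{\Gamma,y}$ with $y\neq u_{|\Gamma}$. Given $z$ and $\rho$, the
appended strings are uniform and independent, so $e'$ is uniform. The
length grows by a factor of at most $(2w)^s$ per stage, so in the end
$\tau=2^{O(\log^4w)}$.

We keep the terms with $|T|<s$. Consider a term $u^Th(\rho)$ with
$|T|\geq s$ and $\deg h\leq m=w^{j+1}$. Let $g$ be the largest odd integer
with $gs\leq|T|$, so $gs\geq|T|/3$. Choose disjoint $s$-element sets
$\Gamma_1,\ldots,\Gamma_g\subseteq T$, and let $T_0$ be the rest of $T$.
Define
$$
H(\zeta_1,\ldots,\zeta_g)=h(\mathrm{Maj}(\zeta_1,\ldots,\zeta_g)),
$$
where the majority is bitwise. If all arguments except $\zeta_c$ are fixed,
each bit of the majority is a constant or a bit of $\zeta_c$. So $H$ has
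degree at most $m$ in each argument. In other words
$H\in\mathcal{V}^{\otimes g}$, where $\mathcal{V}$ is the space of
polynomials of degree at most $m$.

For each $c\in[g]$, apply Lemma~\ref{lem:block} with $Y=\bits^{\Gamma_c}$
and $\phi(y)=y^{\Gamma_c}$, taking for $L$ the polynomials of degree at
most $s/2$. This space is $m$-interpolating because $m\leq2^{s/2}$.
Substitute $y=u_{|\Gamma_c}$ and the strings $\xi_{\Gamma_c,\cdot}$. For
fixed $u$ and $\rho'$ we obtain linear functionals on $\mathcal{V}$ with
$\Pub_c=\Ev_c+\Res_c$, where $\Ev_c$ evaluates at $\rho$ and multiplies by
$u^{\Gamma_c}$. Therefore
$$
\Big(\bigotimes_{c\in[g]}\Pub_c\Big)(H)=\sum_{J\subseteq[g]}
\Big(\bigotimes_{c\in J}\Res_c\otimes\bigotimes_{c\notin J}\Ev_c\Big)(H).
$$
The left side is a function of $e'$. On the right, the term $J=\emptyset$
is $u^{T\setminus T_0}h(\rho)$. If $0<|J|<g/2$, then a majority of the
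arguments of $H$ are set to $\rho$. This makes $H$ constant in the other
arguments, and the term vanishes because $\Res_c(1)=0$. If $|J|>g/2$, the
term has degree at most $gs-|J|s/2\leq3gs/4$ in $u$, and degree at most
$gm\leq wm$ in $\rho'$.

Now multiply by $u^{T_0}$. We have written $u^Th(\rho)$ as a function of
$e'$ plus a polynomial of degree at most $|T|-gs/4\leq11|T|/12$ in $u$ and
at most $w^{j+2}$ in $\rho'$. Summing over $T$ completes the stage.
\end{proof}

\begin{corollary}\label{cor:three}
There is a randomized map from $z\in\bits^w$ to keys
$\kappa_1,\kappa_2,\kappa_3$, with $\qp(w)$ coins and key bits, such that
each key alone is uniform and every $f:\bits^w\to\F_2$ can be written as
$f(z)=f_1(\kappa_1)+f_2(\kappa_2)+f_3(\kappa_3)$.
\end{corollary}

\begin{proof}
Split the vector $(z^T)_{|T|\leq s}$ into random additive shares
$\eta_2+\eta_3$. Take $\kappa_1=E(z,\rho)$, $\kappa_2=(\rho,\eta_2)$ and
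$\kappa_3=(\rho,\eta_3)$. For fixed $\rho$, the remainder $R(z,\rho)$ is a
linear function of $\eta_2+\eta_3$.
\end{proof}

\subsection{A remainder in a prescribed space}

Lemma~\ref{lem:block} needs interpolation at as many points as the degree
of $h$. The spaces that we will get from codes are only guaranteed to
interpolate at two points. When $Y$ has constant size this is enough, for
functions of any degree. The induction is that of Hirt and
Maurer~\cite{HM}.

\begin{lemma}\label{lem:pair}
Fix a finite set $Y$ and a 2-interpolating space $L$ of functions
$Y\to\F_2^k$. There is a randomized map from $z\in\bits^w$ to keys
$(K_y)_{y\in Y}$, with $\qp(w)$ coins and key bits, such that:
\begin{enumerate}
\item The distribution of each single key $K_y$ does not depend on $z$.
\item For every $\Phi:\bits^w\times Y\to\F_2^k$ there are functions $F_y$
such that, for all $z$ and all coins, the function
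$y\mapsto\Phi(z,y)+F_y(K_y)$ belongs to $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We require the first property only for $y$ in a subset $Y'\subseteq Y$, and
use induction on $|Y'|$, for all $w$ at once.

Suppose $|Y'|\leq2$. Choose $\lambda_z\in L$ that agrees with
$\Phi(z,\cdot)$ on $Y'$. For $y\in Y'$ let $K_y$ be empty and $F_y=0$. For
other $y$ let $K_y=z$ and $F_y(z)=\Phi(z,y)+\lambda_z(y)$. The function in
the second property is then $\lambda_z$.

Otherwise pick distinct $y_1,y_2,y_3\in Y'$. Corollary~\ref{cor:three}
gives $\Phi(z,y)=\sum_{c=1}^3\Phi_c(\kappa_c,y)$. With independent coins,
encode each $\kappa_c$ by the map for the set $Y'\setminus\{y_c\}$. Let
$K_y$ consist of the three resulting keys for $y$, and let $F_y$ be the sum
of the three resulting functions. The second property holds because $L$ is
closed under addition. Given $\kappa_1,\kappa_2,\kappa_3$, the three parts
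of $K_y$ are independent. For $y\in Y'$, at least two of them have a fixed
distribution, and the distribution of the third depends on only one
$\kappa_c$. That key is uniform, so the first property holds.

The recursion has constant depth, so all lengths are $\qp(w)$.
\end{proof}

\section{Upper Bounds for Retrieving Records}

Fix a binary linear code of length $b$, dimension $k$ and distance $d$,
with $k\times b$ generator matrix $P$. We first show how a lookup in a
large table with $k$-bit entries can be replaced by $b$ one-bit lookups in
small tables, and then turn this into a PIR scheme.

\subsection{Replacing one large table by $b$ small ones}

Fix an odd prime $p>b$. Let $G_W$ be the additive group of univariate
polynomials of degree less than $d$ with coefficients in $\F_p^W$. It has
$p^{dW}$ elements, which will be the addresses of the large table. An
address $v\in G_W$ determines $b$ short addresses
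$v(1),\ldots,v(b)\in\F_p^W$. The distance of the code is used only in the
next lemma.

\begin{lemma}\label{lem:code}
Let $L$ be the space of all functions $G_d\to\F_2^k$ of the form
$$
y\mapsto P\cdot\big(\gamma_1(y(1)),\ldots,\gamma_b(y(b))\big)^{\top},
$$
where the $\gamma_j:\F_p^d\to\F_2$ are arbitrary. Then $L$ is
2-interpolating.
\end{lemma}

\begin{proof}
Distinct $y,y'\in G_d$ satisfy $y(j)=y'(j)$ for at most $d-1$ indices
$j\in[b]$. The columns of $P$ at the other indices span $\F_2^k$, since
otherwise some nonzero codeword would have weight at most $d-1$. First
choose the bits $\gamma_j(y(j))$ to get the required value at $y$. The bits
$\gamma_j(y'(j))$ with $y'(j)\neq y(j)$ are still free, and we choose them
to get the required value at $y'$.
\end{proof}

In the following theorem, $\pi$ is a short parameter of the table that only
the first server may know.

\begin{theorem}\label{thm:table}
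Let $\pi$ range over strings of length $O(W)$ and let $v$ range over $G_W$.
There are a random string $\theta$ and a map $(\pi,v,\theta)\mapsto K$,
with $\theta$ and $K$ of length $\qp(W)$, such that the distribution of $K$
does not depend on $(\pi,v)$. For every function $g(\pi,v)\in\F_2^k$ there
are a function $F$ and bit-valued functions $a_1,\ldots,a_b$ such that, for
all $\pi$, $v$ and $\theta$,
\begin{equation}\label{eq:table}
g(\pi,v)=F(K)+P\cdot
\big(a_1(\pi,\theta,v(1)),\ldots,a_b(\pi,\theta,v(b))\big)^{\top}.
\end{equation}
\end{theorem}

\begin{proof}
The address $v$ has $W$ coordinates, each a scalar polynomial of degree
less than $d$. Write $(\pi,v)$ as a string $z$ of $O(W)$ bits, with a
separate group of bits for each coordinate. Extend $g$ by zero to unused
strings. Theorem~\ref{thm:split} gives
$$
g(\pi,v)=F_0(e)+R(\pi,v,\rho),\qquad e=E(z,\rho).
$$
For fixed $\pi$ and $\rho$, the remainder is a sum of functions that each
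depend on at most $s=O(\log^2W)$ coordinates of $v$.

We break the remainder into functions on a set of constant size. For
$\zeta,\zeta_0\in\F_p^N$, the number of linear forms $\lambda$ with
$\lambda(\zeta-\zeta_0)=1$ is zero if $\zeta=\zeta_0$, and is the odd
number $p^{N-1}$ otherwise. Hence
$$
[\zeta=\zeta_0]=1+\sum_\lambda[\lambda(\zeta)=\lambda(\zeta_0)+1]\pmod 2.
$$
So every function $\F_p^N\to\F_2^k$ is a sum of functions of single linear
forms. Let $\mathcal{X}$ be the set of $d\times W$ matrices over $\F_p$
with at most $s$ nonzero columns. Then
$|\mathcal{X}|\leq(1+Wp^d)^s=\qp(W)$. Applying $\Xi\in\mathcal{X}$ to the
coefficients $v_0,\ldots,v_{d-1}$ of $v$ gives an element $\Xi v$ of $G_d$.
A linear form $\sum_c\langle\xi_c,v_c\rangle$ that involves at most $s$
coordinates is a function of $\Xi v$, where $\Xi\in\mathcal{X}$ has rows
$\xi_0,\ldots,\xi_{d-1}$. We can therefore write
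$$
R(\pi,v,\rho)=\sum_{\Xi\in\mathcal{X}}R_\Xi(\pi,\Xi v,\rho).
$$

Independently for each $\Xi$, choose a uniform $\sigma_\Xi\in G_d$ and put
$y_\Xi=\Xi v+\sigma_\Xi$. Apply Lemma~\ref{lem:pair}, with $Y=G_d$ and the
space $L$ of Lemma~\ref{lem:code}, to the input $(\pi,\rho,\sigma_\Xi)$ and
the function $R_\Xi(\pi,y-\sigma_\Xi,\rho)$. We get keys $K_{\Xi,y}$ such
that for all $y\in G_d$,
\begin{equation}\label{eq:onexi}
R_\Xi(\pi,y-\sigma_\Xi,\rho)=F_{\Xi,y}(K_{\Xi,y})+
P\cdot\big(\gamma_{\Xi,1}(y(1)),\ldots,\gamma_{\Xi,b}(y(b))\big)^{\top}.
\end{equation}
Let $\theta$ consist of $\rho$, all $\sigma_\Xi$, and all coins used in
Lemma~\ref{lem:pair}. The functions $\gamma_{\Xi,j}$ can be chosen from
$g$, $\pi$ and $\theta$, without knowing $v$. Define
$$
K=\big(e,\ (y_\Xi,K_{\Xi,y_\Xi})_{\Xi\in\mathcal{X}}\big),\qquad
F(K)=F_0(e)+\sum_\Xi F_{\Xi,y_\Xi}(K_{\Xi,y_\Xi}),
$$
and for $\zeta\in\F_p^W$ define
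$a_j(\pi,\theta,\zeta)=\sum_\Xi\gamma_{\Xi,j}(\Xi\zeta+\sigma_\Xi(j))$.
Since $y_\Xi(j)=\Xi\,v(j)+\sigma_\Xi(j)$, summing~\eqref{eq:onexi} at
$y=y_\Xi$ over all $\Xi$ gives~\eqref{eq:table}.

Finally, fix $(\pi,v)$. The string $e$ and the elements $y_\Xi$ are uniform
and independent. Given $\rho$ and all $\sigma_\Xi$, the keys
$K_{\Xi,y_\Xi}$ are independent, and the distribution of each is determined
by $y_\Xi$. So the distribution of $K$ does not depend on $(\pi,v)$.
\end{proof}

\subsection{Constructing a PIR scheme from a code}

\begin{theorem}\label{thm:upper}
Fix a binary linear code of length $b$, dimension $k$ and distance $d$. For
all $n$ and all sufficiently large $\ell$, there is an error-free PIR
scheme for $k$-bit records that has linear decoders, uses $(b,k)$ bits, and
satisfies
$$
\ell_1\leq\ell,\qquad\ell_2=2k,\qquad
t\leq\lceil n/\ell^d\rceil\cdot\qp(\log\ell).
$$
In particular, $\ell=\lceil n^{1/(d+1)}\rceil$ gives
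$C\leq n^{1/(d+1)+o(1)}$.
\end{theorem}

\begin{proof}
Let $W$ be the largest integer with $2bp^W\leq\ell$, and let
$M=\lceil n/p^{dW}\rceil=O(\lceil n/\ell^d\rceil)$. After padding, index
the records as $x_{c,i}$ with $c\in[M]$ and $i\in G_W$. For $c\in[M]$,
$\beta\in\bits$ and a parameter $\pi=(\omega,\Delta)\in\bits\times G_W$,
define
$$
g_{c,\beta}(\pi,v)=[\omega=\beta]\cdot x_{c,\,v+\Delta}.
$$
Let $F_{c,\beta}$ and $a_{c,\beta,j}$ be the functions that
Theorem~\ref{thm:table} gives for $g_{c,\beta}$. Both servers derive them
from $x$ by a fixed rule.

To retrieve $x_{c^*,i}$, the user chooses independent uniform
$\pi_c=(\omega_c,\Delta_c)$ and independent strings $\theta_c$ for
$c\in[M]$. These form the first query. The user sets $v=i-\Delta_{c^*}$ and
computes the key $K_c$ from $(\pi_c,v,\theta_c)$. For $c\neq c^*$ let
$\omega'_c=\omega_c$ and $v'_c=v+\Delta_c$. Let
$\omega'_{c^*}=1-\omega_{c^*}$, and let $v'_{c^*}$ be a fresh uniform
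element of $G_W$. The second query is $(\omega'_c,v'_c,K_c)_{c\in[M]}$.
Both queries have length $M\cdot\qp(W)$.

The first query does not depend on $(c^*,i)$. In the second, the
$\omega'_c$ and $v'_c$ are jointly uniform. Given these and all $\pi_c$,
the keys $K_c$ are independent and have a fixed distribution. So the scheme
is private.

The first answer consists of the $2bp^W$ bits
$$
A_1[\beta,j,\zeta]=\sum_ca_{c,\beta,j}(\pi_c,\theta_c,\zeta)\qquad
(\beta\in\bits,\ j\in[b],\ \zeta\in\F_p^W).
$$
The second answer consists of the two $k$-bit strings
$$
A_2[\beta]=\sum_cF_{c,\beta}(K_c)+\sum_{c:\,\omega'_c=\beta}x_{c,v'_c}.
$$
The user takes $\beta=\omega_{c^*}$, and reads $A_2[\beta]$ and the $b$
bits $A_1[\beta,j,v(j)]$. By~\eqref{eq:table},
$$
P\cdot\big(A_1[\beta,j,v(j)]\big)_{j\in[b]}+A_2[\beta]
=\sum_{c:\,\omega_c=\beta}x_{c,v+\Delta_c}
+\sum_{c:\,\omega'_c=\beta}x_{c,v'_c}.
$$
The two sums have the same terms, except that only the first contains
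$c^*$. What remains is $x_{c^*,v+\Delta_{c^*}}=x_{c^*,i}$.
\end{proof}

\section{Lower Bounds for Retrieving Records}

In this section the database $x$ is uniformly random. We first reduce the
lower bounds to a finite question about the decoder, and then answer that
question in several settings.

\subsection{From light parities to communication}

The next lemma is the quantum argument of~\cite{KdW,WdW}, stated in terms
of information.

\begin{lemma}\label{lem:quantum}
Consider a PIR scheme. For $s=1,2$, let $S_{s,1},\ldots,S_{s,N}$ be a list
of subsets of $[\ell_s]$, possibly with repetitions. For each $(i,r)$
choose one set from each list, and let $\chi_{i,r}(x)$ be the parity of the
answer bits in the two chosen sets, on queries $q_1(i,r)$ and $q_2(i,r)$.
Then
$$
\sum_i\mathbb{E}_r\,I(x_i;\chi_{i,r}(x))\leq N(t+\log2N).
$$
\end{lemma}

\begin{proof}
With $N_1=N_2=N$, encode $x$ in the state
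\begin{equation}\label{eq:state}
\sum_{s=1}^2\sum_q\sum_{j=1}^{N_s}\sqrt{\frac{\mu_s(q)}{2N_s}}\,
(-1)^{S_{s,j}\cdot A_s(x,q)}\ket{s,q,j},
\end{equation}
which has dimension at most $2N2^t$. Given $i$, apply the isometry
$$
\ket{s,q}\mapsto\sum_{r:\,q_s(i,r)=q}\sqrt{\Pr[r]/\mu_s(q)}\,\ket{s,r}
\qquad(\mu_s(q)>0)
$$
and measure $r$. The outcome is distributed as the user's coins. The
remaining state is
\begin{equation}\label{eq:after}
\sum_{s,j}\frac1{\sqrt{2N_s}}\,
(-1)^{S_{s,j}\cdot A_s(x,q_s(i,r))}\ket{s,j}.
\end{equation}
Project onto the span of the two basis states for the chosen sets. This
succeeds with probability $1/N$ for all $x$ and $r$. On success, measuring
the relative sign reveals $\chi_{i,r}(x)$. The whole outcome therefore has
information $\mathbb{E}_rI(x_i;\chi_{i,r}(x))/N$ about $x_i$. Now apply
Theorem~\ref{thm:holevo}.
\end{proof}

\begin{definition}
A parity of some bits of $(a,a')$ is \emph{$D$-light} if it involves at
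most $D$ bits of $a$ and at most $D$ bits of $a'$. When the second answer
is short, we drop the condition on $a'$. A decoder $f$ \emph{leaks at level
$D$} if, for every distribution of $(a,a')$ that makes $y=f(a,a')$ uniform
on $\F_2^k$, at least one of the following is not independent of $y$: the
string $a$, the string $a'$, or some $D$-light parity.
\end{definition}

\begin{theorem}\label{thm:leak}
Suppose a PIR scheme uses a constant number of bits, and all its decoders
leak at level $D\geq1$. Then
$$
t+\log\ell=\Omega(n/\ell^D),\qquad\text{and hence}\qquad
C=\Omega(n^{1/(D+1)}).
$$
This also holds with error up to a constant $\eps_0>0$ that depends only on
$k$ and the number of bits used.
\end{theorem}

\begin{proof}
For a decoder $f$ that leaks, and a joint distribution of $(y,a,a')$ with
$y$ uniform, consider
$$
\Pr[f(a,a')\neq y]+I(y;a)+I(y;a')+\max_\chi I(y;\chi),
$$
where $\chi$ ranges over the $D$-light parities. This is a continuous and
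strictly positive function on a compact set of distributions. There are
finitely many possible decoders, so it is always at least some constant
$2\eps_0>0$.

Apply this to $(x_i,a,a')$ for each $(i,r)$, average over $r$, and sum over
$i$. The first term contributes at most $\eps_0n$. For a fixed query $q$ we
have $\sum_iI(x_i;A_s(x,q))\leq\ell_s$, and the distribution of $q$ does
not depend on $i$. So the next two terms contribute at most $2\ell$.
Lemma~\ref{lem:quantum} bounds the last term, with $N=O(\ell^D)$.
Altogether $\eps_0n\leq2\ell+N(t+\log2N)$.
\end{proof}

The lower bounds in the next two subsections all come from this theorem, so
they too tolerate a small constant error.

\subsection{Schemes with one short answer}

For a linear decoder, a light parity is just a codeword of low weight. For
general decoders we use the following lemma. Its equality case will be
needed for Theorem~\ref{thm:twobit}.

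\begin{lemma}\label{lem:lp}
Let $\nu_1,\ldots,\nu_M:\bits^b\to[0,\infty)$ have disjoint supports and
nonzero sum $\nu$. Let $\phi:\bits^b\to[0,\infty)$, and suppose that
$\widehat\nu_y(S)$ does not depend on $y$ whenever $\widehat\phi(S)>0$.
Then $M\phi(0)\leq\sum_c\phi(c)$. If equality holds, then for every
$c\neq0$ with $\phi(c)>0$, and all $a$ and $y$, we have
$$
\nu(a+c)=\nu(a)\qquad\text{and}\qquad\nu_y(a)\nu_y(a+c)=0.
$$
\end{lemma}

\begin{proof}
Consider the quadratic form
$$
Q(g)=\sum_{a,c}\phi(c)g(a)g(a+c)
=2^{-b}\sum_S\widehat\phi(S)\,\widehat g(S)^2.
$$
By assumption $Q(\nu_y-\nu_{y'})\leq0$ for all $y,y'$. Summing over pairs
$y<y'$ gives $M\sum_yQ(\nu_y)\leq Q(\nu)$. Since the supports are disjoint,
$\sum_y\|\nu_y\|_2^2=\|\nu\|_2^2$. Hence
$$
M\phi(0)\|\nu\|_2^2\ \leq\ M\sum_yQ(\nu_y)\ \leq\ Q(\nu)\ \leq\
\|\nu\|_2^2\sum_c\phi(c).
$$
The first inequality drops the nonnegative terms
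$\phi(c)\nu_y(a)\nu_y(a+c)$ with $c\neq0$. The last is Cauchy--Schwarz for
each $c$. Equality in these two steps gives the two stated conditions.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\leq k\leq b$, and consider a PIR scheme for $k$-bit records that
uses $(b,b')$ bits. Put $D=d(b,k)$ if its decoders are linear, and
$D=d^*(b,k)$ otherwise. If the second answer is short, or if $b'\leq D$,
then $t+\log\ell=\Omega(n/\ell^D)$ and $C=\Omega(n^{1/(D+1)})$.
\end{theorem}

\begin{proof}
Under either assumption, every parity that involves at most $D$ bits of $a$
is $D$-light. We may pad $a$ with zeros to length $b$. By
Theorem~\ref{thm:leak}, it suffices to show that every decoder leaks at
level $D$.

Let $f(a,a')=P_1a+P_2a'$ be linear. Some nonzero row vector $z\in\F_2^k$
has $|zP_1|\leq d(b,k)$, where $|\cdot|$ is Hamming weight. Then
$zy=zP_1a+zP_2a'$ is a $D$-light parity, and it is not independent of $y$.

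Now let $f$ be arbitrary, and suppose that $y=f(a,a')$ is uniform and
independent of each $D$-light parity. Then
$\mathbb{E}[(-1)^{S\cdot a+S'\cdot a'}\mid y]$ does not depend on $y$, for
all $|S|\leq D$ and all $S'$. Fix a value $a'_0$ that $a'$ takes with
positive probability, and put $\nu_y(a_0)=\Pr[a=a_0,\,a'=a'_0\mid y]$.
Fourier inversion in $S'$ shows that $\widehat\nu_y(S)$ does not depend on
$y$ for $|S|\leq D$. The $2^k$ functions $\nu_y$ have disjoint supports,
because $(a,a')$ determines $y$. Lemma~\ref{lem:lp} therefore applies to
every $\phi$ in the definition of $\Lambda(b,D+1)$, and gives
$\Lambda(b,D+1)\geq2^k$. This contradicts $D=d^*(b,k)$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this gives our main result.

\begin{corollary}\label{cor:main}
Let $1\leq k\leq b$. Consider PIR schemes for $k$-bit records that read at
most $b$ bits of the first answer and have a short second answer. With
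linear decoders, their exponent is exactly $1/(d(b,k)+1)$. With arbitrary
decoders, it lies between $1/(d^*(b,k)+1)$ and $1/(d(b,k)+1)$. The same
holds, with no restriction on the answer lengths, for schemes that use
$(b,b')$ bits where $k\leq b'\leq d(b,k)$.
\end{corollary}

In the following cases $d=d^*$, so the exponent is known for arbitrary
decoders. The first two rows use~\eqref{eq:plotkin}. The last two use the
sphere-packing bound with $e=2$ and $e=4$.
\begin{center}
\begin{tabular}{lccc}
code & $k$ & $b$ & exponent\\ \hline
best code of dimension 2 & $2$ & any $b\geq2$ & $1/(\lfloor2b/3\rfloor+1)$\\
simplex code, repeated $m$ times & any & $m(2^k-1)$ & $1/(m2^{k-1}+1)$\\
extended Hamming code, $m\geq3$ & $2^m-m-1$ & $2^m$ & $1/5$\\
extended Golay code & $12$ & $24$ & $1/9$
\end{tabular}
\end{center}
Wehner and de Wolf asked whether the power $\ell^b$ in their bound could be
lowered to about $\ell^{b/2}$. For long enough records and a short second
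answer it can. If $\log(b+1)<k\leq b$, then~\eqref{eq:plotkin} gives
$d^*(b,k)\leq\lfloor b/2\rfloor$, and so
$t+\log\ell=\Omega(n/\ell^{\lfloor b/2\rfloor})$ for all decoders.

\subsection{Schemes with two long answers}

We now allow both answers to have any length. If a user with linear
decoders may divide a large enough budget of probes freely, then the
lopsided division of Theorem~\ref{thm:upper} is optimal.

\begin{theorem}\label{thm:total}
Let $k\geq2$ and $B\geq50k$. PIR schemes for $k$-bit records that have
linear decoders and use $B$ bits in total have exponent exactly
$1/(d(B-k,k)+1)$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Let $D=d(B-k,k)$. For a random
$k\times(B-k)$ matrix, Hoeffding's inequality shows that a given nonzero
combination of the rows has weight below $2B/5$ with probability at most
$\exp(-2(0.09)^2B)<2^{-k}$. A union bound gives $D\geq2B/5$.

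Consider a decoder $P_1a+P_2a'$, where $P_s$ has $b_s$ columns and
$b_1+b_2\leq B$. We show that it leaks at level $D$. If one of the matrices
has rank less than $k$, then some nontrivial parity of $y$ is determined by
$a$ alone or by $a'$ alone, and we are done. So by symmetry assume
$k\leq b_2\leq b_1\leq B-k$. It suffices to find $z\neq0$ with
$|zP_1|\leq D$ and $|zP_2|\leq D$.

\smallskip\noindent
{\bf Case 1:} $b_2\leq D$. Take $z\neq0$ with
$|zP_1|\leq d(b_1,k)\leq D$. For $k=2$ this case always applies, since
$D=\lfloor2(B-2)/3\rfloor\geq B/2$.

\smallskip\noindent
{\bf Case 2:} $b_2>D$. Now $k\geq3$ and $b_2\leq b_1<B-D\leq3D/2$. If no
suitable $z$ exists, give each nonzero $z$ in a 3-dimensional subspace a
color $s\in\{1,2\}$ with $|zP_s|>D$. Every 2-coloring of the Fano plane has
a monochromatic line. So for some $s$ there are three words of length
$b_s$, each of weight more than $D$, that sum to zero. Their total weight
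is at most $2b_s<3D$, a contradiction.
\end{proof}

For 2-bit records we can also settle the symmetric model of~\cite{WdW},
with no assumption on the decoder.

\begin{theorem}\label{thm:twobit}
Let $b\geq2$. PIR schemes for 2-bit records that use $(b,b)$ bits satisfy
$t+\log\ell=\Omega(n/\ell^{b-1})$, and their exponent is exactly $1/b$.
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with the repetition code
of length $b-1$ to each of the two bits of the record. Use independent
coins, and exchange the roles of the servers for the second bit. The user
reads $(b-1)+1$ bits of each answer.

For the lower bound, suppose a decoder $f$ does not leak at level $b-1$.
Then for some distribution on $\bits^b\times\bits^b$, the value $y=f(a,a')$
is uniform and independent of $a$, of $a'$, and of each $(b-1)$-light
parity. Let $\nu_y$ be the distribution of $(a,a')$ given $y$. Let $\psi$
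on $\bits^b$ be $b$ at the origin, $1$ on strings of weight one, and $0$
elsewhere, so $\widehat\psi(S)=2(b-|S|)$. The function
$\phi(c,c')=\psi(c)\psi(c')$ satisfies the assumption of
Lemma~\ref{lem:lp} on $\bits^{2b}$, and its sum is $4\phi(0)$. We are thus
in the equality case.

It follows that $(a,a')$ is uniform. It also follows that $f$ takes four
distinct values on the product of any two edges of the $b$-dimensional
cube. Since $y$ is independent of $a$ and of $a'$, each function
$f(a,\cdot)$ and each function $f(\cdot,a')$ takes all four values.

Fix $a'$. There is a path $a_0,a_1,a_2$ in the cube on which $f(\cdot,a')$
takes three distinct values, since otherwise $f(\cdot,a')$ would depend
only on the parity of its argument. Name the values so that they are
$(1,2,3)$. At any neighbor of $a'$, the values on $\{a_0,a_1\}$ must be
$\{3,4\}$, and those on $\{a_1,a_2\}$ must be $\{1,4\}$. So the path has
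values $(3,4,1)$ there. By the same reasoning, one more step in any
direction gives $(1,2,3)$ again. Hence $f(a_1,\cdot)$ takes only the values
$2$ and $4$, a contradiction. Theorem~\ref{thm:leak} completes the proof.
\end{proof}

\subsection{Retrieving $k$ unrelated bits}

In a \emph{$k$-batch} scheme the database is $x\in\bits^n$, and the user
wants the bits in an arbitrary $k$-element set $J\subseteq[n]$. The
distribution of each query must not depend on $J$. Here codes give no
comparable savings, as a short application of Theorem~\ref{thm:brw} shows.

\begin{theorem}\label{thm:batch}
An error-free $k$-batch scheme that uses $(b_1,b_2)$ bits satisfies
$$
(t+\log\ell)^k\,\ell_1^{b_1}\ell_2^{b_2}=\Omega(n^k).
$$
\end{theorem}

\begin{proof}
Let $B=b_1+b_2$. For fixed $J$ and $r$, the sign $(-1)^{J\cdot x}$ is a
function of the at most $B$ bits read. By Parseval and Cauchy--Schwarz, it
is a combination of their parities with coefficients of total absolute
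value at most $2^{B/2}$. So one of these parities, with a suitable sign,
has correlation at least $2^{-B/2}$ with $(-1)^{J\cdot x}$.

Let $\varrho_x$ be the state~\eqref{eq:state}, where the list for server
$s$ now consists of all $N_s=O(\ell_s^{b_s})$ sets of size at most $b_s$.
It has $m=O(t+\log\ell)$ qubits. Given $J$, produce~\eqref{eq:after} as
before. Then measure the norm-one observable
$\pm(\ket{1,j_1}\bra{2,j_2}+\ket{2,j_2}\bra{1,j_1})$ that corresponds to
the chosen parity and sign. Its expectation is that signed parity divided
by $\sqrt{N_1N_2}$. Therefore
$\|\widehat\varrho_J\|_{\mathrm{tr}}\geq2^{-B/2}/\sqrt{N_1N_2}$ whenever
$|J|=k$. Theorem~\ref{thm:brw} with $\delta=1/m$ gives
$\binom nk\leq4\cdot2^Bm^kN_1N_2$.
\end{proof}

\begin{corollary}
Fix $k\geq1$ and $0<\alpha\leq1/2$. The least value of $b_1+b_2$ for which
error-free schemes that use $(b_1,b_2)$ bits achieve $C=O(n^\alpha)$ is
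$\Theta(k+1/\alpha)$ for $k$-bit records, and $\Theta(k/\alpha)$ for
$k$-batches. The constants in these two estimates are absolute.
\end{corollary}

\begin{proof}
Let $d=\lceil1/\alpha\rceil$. For records, the Gilbert--Varshamov bound
gives a code of dimension $k$, distance at least $d$ and length $O(k+d)$,
and we apply Theorem~\ref{thm:upper}. Conversely, the user must read at
least $k$ bits, and at least $1/\alpha-1$ bits by~\cite{WdW}. For batches,
$k$ independent runs of Theorem~\ref{thm:upper} with the repetition code of
length $d$ read $k(d+1)$ bits. Theorem~\ref{thm:batch} gives
$b_1+b_2\geq k(1/\alpha-1)$.
\end{proof}

\section{Conclusion and Future Work}

For multi-bit records, the number of probes in the exponent of the
Wehner--de Wolf bound gives way to the minimum distance of a code. When one
answer is short, this is exact for linear decoders, and it holds for all
decoders up to the gap between linear codes and Delsarte's bound.

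Three questions remain. The first is the exponent for $k\geq3$ when the
user reads $b$ bits from each of two long answers. Our construction gives
at most $1/(d(b,k)+1)$, but Theorem~\ref{thm:twobit} shows already for
$k=2$ that a second long answer can help. The second is whether nonlinear
decoders ever achieve a better exponent than linear ones. With a short
second answer, this could only happen when $d(b,k)<d^*(b,k)$. The third is
the $n^{o(1)}$ factor in our construction. It depends very badly on $b$ and
$d$, because of the recursion in Lemma~\ref{lem:pair}. A direct proof of
that lemma would be a first step towards codes whose length grows with $n$.

\end{document}
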